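# The Capacity of a Certifier: How Much Junk Expert Attention Can Withstand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A journal flooded with costless submissions can redesign how long it reads each paper and what it discloses. We determine how much junk the best design can withstand. In our model, a continuum of authors produce substance at quadratic cost, reading reveals substance through Brownian noise, and Bayesian readers are the only source of reward. The journal commits to a policy, has a fixed budget of reading time and charges no fees. Submitters may request or waive review, and we study the best equilibrium. First, some policy sustains positive substance if and only if the junk that insists on review lies below an explicit threshold, linear in attention. Second, junk that only seeks the certificate's value does not move this threshold. As its mass $M$ grows, maximal output is $(K+o(1))/\log M$, with $K$ in closed form. A sequential test and a small lottery among unread papers attain this rate, whereas a journal that always ranks unread papers last collapses at a finite load. Third, we compute the constant when an AI pre-reads every reviewed paper. In the same limit, the tolerable load of insistent junk grows at least exponentially in the AI's precision, while the constant stays bounded by human attention.

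**Keywords:** peer review; certification; generative AI; sequential testing; information design

## 1 Introduction

A plausible manuscript now costs almost nothing, but finding out whether it contains anything still takes an expert's time. Bichler and Gopal (2026) show that this asymmetry can destroy a journal. Endorsed junk dilutes the certificate, capable authors leave, and beyond a finite junk load only collapse remains. Their theorem takes the review architecture and the rates at which junk is endorsed as given, and they leave the optimal editorial policy open.

An editor needs to know whether collapse is a defect of one architecture or a limit on all of them. She could drop weak papers sooner, read promising ones longer, publish finer grades or randomise. We optimise over all these choices at once. The answer depends on what the sender of junk wants. *Persistent* junk demands to be read. *Opportunistic* junk takes whichever route offers the highest expected valuation.

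**Model and results.** Authors with private capability choose substance at quadratic cost. Each paper requests or waives review. Reading produces a Brownian signal of substance, and the journal commits to an arbitrary stopping rule and arbitrary public labels. Readers pay for expected substance given the label. Let $E$ be the reading budget in normalised units, and let $Z$ and $M$ be the masses of persistent and opportunistic junk.

1. *The exact tipping point* (Theorem 1). Some policy has a feasible equilibrium with positive substance if and only if
$$Z<\beta E,\qquad \beta:=\max_{0<q<1}\frac{q^2}{\log\frac1{1-q}}\approx0.4073 .$$
No limit is involved. The threshold does not depend on $M$ or on the number of authors, and it depends on capability only through its highest level.

2. *A logarithmic law* (Theorem 2). As $M\to\infty$ with everything else fixed, maximal total substance is $(K+o(1))/\log M$, where
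$$K=\max_{0\le q\le1}\Big[Eq^2-Z\log\frac1{1-q}\Big].$$
When $K>0$, every asymptotically optimal policy acts on genuine work as a pass/fail standard. It rejects a limiting share of that work between zero and 28.5%, determined by $Z/E$.

3. *What AI screening buys* (Theorem 3). We find the corresponding constant when every reviewed paper first receives a free Gaussian score. The persistent load up to which the constant is positive grows at least exponentially in the score's precision. The constant never exceeds $E$.

The policy behind these results occasionally endorses an unread paper that it knows to be worthless. This tiny chance draws all opportunistic junk out of review. A commitment of this kind is necessary: if unread papers are always ranked last, collapse is unavoidable once $Z+M\ge\beta E$ (Proposition 1).

**Scope.** We assume commitment, no fees and no reward for substance except through the label. An equilibrium without substance exists under every policy, and we do not address equilibrium selection. Theorems 2 and 3 give limits, which may be approached slowly.

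Section 2 sets out the model. Sections 3–5 present the three theorems, and Section 6 draws lessons for editors. Proofs are in Appendix A. Appendix B adds presentation effort and menus of review tracks.

**Related literature.** The question, the quadratic technology, the noisy reading signal and the separate junk stream come from Bichler and Gopal (2026). We make reading, leakage and disclosure endogenous, and replace their queue by a time budget.

Among other models of the submission flood, Achim (2026) optimises review depth when costly observable scope screens researchers. He also describes work by Lamba that derives verification time from sequential inference. Fourie (2026) compares two rules for unread papers of exogenous quality. You (2026) bounds the information obtainable from screening and limited verification, and You, Cao and Gurevych (2026) give a collapse condition under fixed review bandwidth. Tang, Handfield and Garcia (2026) study a voluntary lottery that randomly removes papers from review, whereas ours randomly endorses them. To our knowledge, none of these papers bounds the effort that Bayesian readers can sustain over all reading and disclosure policies.

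Rating design studies how disclosure motivates quality for a given observation technology (Albano and Lizzeri, 2001; Saeedi and Shourideh, 2026; Xiao, 2026). Zero-effort equilibria under reputational rewards appear in Dewatripont, Jewitt and Tirole (1999). Georgiadis and Szentes (2020) design Brownian monitoring when the principal pays wages. Our journal can distribute only reputation, which it must share with junk.

The tools have known antecedents. The sequential test and the information bound are Wald's (1947). Discarding null items quickly is the principle of sparse sequential search (Lai et al., 2011; Malloy and Nowak, 2014). Rewarding those who forgo verification appears in plea bargaining (Grossman and Katz, 1983) and in allocation with verification (Ben-Porath, Dekel and Lipman, 2014; Mylovanov and Zapechelnyuk, 2017). Bates et al. (2022) tie a test's error rate to the payoff from worthless applications. Our contribution is the pair of matching bounds when quality, the certificate's value and reading time are determined together.

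## 2 Model

### 2.1 Authors and junk

A mass $n_v>0$ of authors have private capabilities $\theta$ with distribution $G$ on $(0,\theta_{\max}]$, where $\theta_{\max}$ lies in the support. Each writes one paper and chooses its substance $x\ge0$ at cost $\chi x^2/(2\theta)$. She then requests or waives review.

Junk is free to produce and has $x=0$. A mass $Z\ge0$ is persistent and always requests review. A mass $M\ge0$ is opportunistic and requests or waives review to maximise its expected reward. The total mass of papers is $N:=n_v+Z+M$.

### 2.2 Review technology and readers

Papers look alike until they are read. Reading a paper for time $t$ reveals the path of $S_t=xt+\sigma B_t$, where $B$ is a standard Brownian motion. A *policy* consists of:

- a stopping time $\tau\ge0$ for reviewed papers, possibly randomised and almost surely finite for every $x$;
- a possibly random label $m$, which depends on the path up to $\tau$;
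- a distribution of labels for papers that waive review.

Labels lie in an arbitrary standard Borel space. Readers see only the label and pay $Vw(m)$, where $V>0$.

An *equilibrium* consists of possibly mixed choices with finite total substance $X$ and a valuation $w\ge0$. Almost every author and opportunist must best respond, and $w(m)=\mathbb E[x\mid m]$ must hold almost surely in the population of all papers. An equilibrium is *productive* if $X>0$. It is *feasible* if total expected reading time is at most $H>0$. Let $X^*$ be the supremum of $X$ over all policies and their feasible equilibria.

### 2.3 Units and notation

Let $\hat x:=2\theta_{\max}V/\chi$, the substance at which the best author breaks even when paid its full value. Define
$$E:=\frac{H\hat x^2}{2\sigma^2}.\tag{1}$$
We measure substance in units of $\hat x$, capability in units of $\theta_{\max}$, payoffs in units of $V\hat x$ and time in units of $\sigma^2/\hat x^2$. Then $\theta\in(0,1]$, an author receives $w-x^2/\theta$, the signal is $S_t=xt+B_t$, and the time budget is $2E$.

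For a reviewed paper of substance $x$, write $P_x$ for the law of its label, $R(x)$ for its expected valuation and $T_x$ for its expected reading time. Let $R_\varnothing$ be the expected valuation after a waiver. Authors who waive choose $x=0$.

Let $\nu$ be the measure of substance among authors who request review, and let $\bar x$ be its essential supremum. Thus $X=\int x\,d\nu$. These authors could submit an empty paper, so almost all of them satisfy
$$R(x)\ge R(0)+x^2/\theta\ge R(0)+x^2.\tag{2}$$
Feasibility implies
$$ZT_0+\int T_x\,d\nu\le2E.\tag{3}$$
We use the convention $0\cdot\infty=0$.

**Modelling choices.** The generators in Bichler and Gopal (2026) attach value to reaching human review, which corresponds to our persistent junk. Overconfident senders may behave in the same way. Error-free AI screens are accommodated by counting only the junk that passes them. Since each paper is negligible, quotas and rankings within the pool act on it as fixed rules and are covered by our policies.

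## 3 Human attention and tipping

We first bound what any policy can achieve. Write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}(u,v)$ for its value between Bernoulli laws with means $u$ and $v$.

**Lemma 1 (Reading time bounds evidence).** *Under every policy, the laws $P_x$ are mutually absolutely continuous, and for $x,z\ge0$,*
$$\mathrm{KL}(P_z\,\|\,P_x)\le\tfrac12(x-z)^2\,T_z.\tag{4}$$

Bayesian readers pay out exactly $X$ in total. Whatever an empty paper can secure is unavailable as a reward for effort. The next lemma bounds this loss without any restriction on disclosure.

**Lemma 2 (The share taken by empty papers).** *In every productive equilibrium:*

*(a) $\bar x\le1$, and $w\le\bar x$ holds $P_x$-almost surely for every $x$.*

*(b) $N R(0)\ge\int x\,e^{-T_0x^2/2}\,d\nu$, and consequently*
$$\int x^2\,d\nu\le\int x\big(1-e^{-T_0x^2/2}\big)\,d\nu.\tag{5}$$

*(c) $T_z\ge4$ for every $z\in[0,\bar x]$.*

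The matching policy has two labels, endorsed and not endorsed. A *test with a lottery* for the standard $a$ works as follows.

1. *Lottery.* A paper that waives review qualifies with probability $\varepsilon$.
2. *Sequential reading.* For a reviewed paper, follow the log-likelihood ratio $Y_t=aS_t-a^2t/2$ of substance $a$ against zero. Reject the paper if $Y$ reaches $-d$ before $b$.
3. *Confirmation.* Otherwise read for a further time $s$. The paper qualifies if the average of the new signal is at least $a-\eta$.

Each qualifying paper is endorsed with probability $\lambda$. This last parameter regulates how many authors enter.

**Lemma 3 (A test with a lottery).** *Fix $a,p\in(0,1)$ and $\theta_0\in(0,1]$. Put $d=\log\frac1{1-p}$ and suppose $(1-p)d<a<\theta_0p$. Let $0<n\le n_vG([\theta_0,1])$ and $\ell:=\log(N/n)$.*

*For all sufficiently large $\ell$, some test with a lottery has an equilibrium in which exactly a mass $n$ of authors request review, each with substance $a+o(1)$. All other authors and all opportunists waive. Total reading time is at most*
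$$2Z\Big(\frac d{a^2}+o(1)\Big)+2n\ell\Big(\frac p{a^2}+o(1)\Big).\tag{6}$$
*The $o(1)$ terms vanish as $\ell\to\infty$, uniformly in $n,n_v,Z$ and $M$.*

Since $(1-p)d<p$, the hypotheses can be met whenever $a$ is slightly below $p$, by taking $\theta_0\in(a/p,1)$.

**Theorem 1 (The exact tipping point).** *In the model of Section 2, for every $G$, $n_v>0$ and $M\ge0$, let*
$$\bar Z:=\beta E=2\beta H\Big(\frac{\theta_{\max}V}{\chi\sigma}\Big)^2.$$

*(a) Some policy has a feasible productive equilibrium if and only if $Z<\bar Z$.*

*(b) For $Z\le\bar Z$, $X^*\le\frac E2\,(1-Z/\bar Z)$.*

The constant reflects a trade-off. A paper of substance $q$ costs at least $q^2$ and is worth $q$, so it must be accepted with probability at least $q$. To lose only a share $1-q$ of such papers, the journal must spend time $2q^{-2}\log\frac1{1-q}$ on each piece of junk. A low standard is hard to distinguish from junk, while a high one leaves no room for false rejections. The best compromise is $q_c\approx0.7153$, the maximiser that defines $\beta$. Inequality (5) shows that neither finer grades nor subsidies between authors improve on it.

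A finite tipping point therefore survives every redesign of reading and disclosure. By part (b), however, maximal output tends to zero as $Z\uparrow\bar Z$. It does not jump at the threshold, as participation does under the fixed architecture of Bichler and Gopal (2026).

## 4 Cheap generation

### 4.1 The logarithmic cost of opportunistic junk

Opportunistic junk does not move the threshold, but it still reduces output. As $M$ grows, the lottery must become smaller to preserve credibility. Review must then become harder to pass by luck, or opportunists would return to it. The cost is longer reading of genuine papers.

**Theorem 2 (The logarithmic law).** *In the model of Section 2, fix $G$ and $n_v$, and let $M\to\infty$.*

*(a) Output. For fixed $E$ and $Z$,*
$$X^*\log M\;\longrightarrow\;K:=\max_{0\le q\le1}\Big[Eq^2-Z\log\frac1{1-q}\Big].\tag{7}$$
*Tests with a lottery attain this limit.*

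*(b) Optimal policies. Fix $E$ and $Z<\bar Z$. The unique maximiser in (7) is*
$$q^*=\tfrac12\Big(1+\sqrt{1-2Z/E}\Big)\in(q_c,1].\tag{8}$$
*Take any sequence of policies and feasible equilibria with $X\log M\to K$, and draw an author with probability proportional to her substance. Her capability converges in probability to $1$ and her substance to $q^*$. Her paper's valuation converges in distribution to a variable that equals $q^*$ with probability $q^*$ and zero otherwise.*

*(c) Non-vanishing output. Suppose authors are identical, $E=E_1\log M$ and $Z=Z_1\log M$, with $E_1>0$ and $Z_1\ge0$ fixed. Then*
$$X^*\longrightarrow\max_{0\le q\le1}\ \min\Big\{n_vq,\ E_1q^2-Z_1\log\frac1{1-q}\Big\}.$$

Below the threshold, squaring the volume of opportunistic junk only halves output, to first order. Part (b) identifies the best response to persistent junk. As it grows, the journal lowers its standard and rejects more of the papers that meet it, because early rejection saves time and authors must be compensated for the risk. Part (c) shows that attention growing like $\log M$ suffices to hold output constant.

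### 4.2 The value of committing to endorse unread papers

Call an equilibrium *conventional* if no outcome of review is worse than waiving it, that is, $w\ge R_\varnothing$ holds $P_0$-almost surely. This covers any journal that gives unread papers its least valuable label.

**Proposition 1 (Conventional review).** *A feasible, productive and conventional equilibrium requires $Z+M<\bar Z$.*

Under conventional review, opportunistic junk consumes attention just as persistent junk does. To survive a larger load, the journal must make waiving review better than some outcomes of review. The lottery does this without publishing rejections. It requires commitment, because in the equilibrium of Lemma 3 the journal knows that every winner is empty.

## 5 AI screening and human attention

Suppose an AI performs the first $r>0$ units of reading of each reviewed paper at no cost. Only time beyond $r$ counts against the budget. The AI thus supplies a Gaussian score of precision $r$, which the journal may use in any way.

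For $x>0$ and $p\in(0,1)$, let $Y\sim\mathcal N(-rx^2/2,\,rx^2)$. This is the law, for a junk paper, of the score's log-likelihood ratio of substance $x$ against zero. Define $d=d_r(x,p)\in\mathbb R$ and $D_r(x,p)$ by
$$\mathbb E\big(e^Y-e^{-d}\big)^+=p,\qquad D_r(x,p):=\mathbb E\,(Y+d)^+.\tag{9}$$
The first expectation increases strictly and continuously from $0$ to $1$ in $d$. Both functions are therefore well defined and continuous. At $r=0$ both would equal $\log\frac1{1-p}$.

**Theorem 3 (The value of an AI score).** *Add the free score to the model of Section 2, and fix $G,n_v,E,Z$ and $r$.*

*(a) As $M\to\infty$,*
$$X^*\log M\longrightarrow K_r:=\sup_{0<q<1}\big[Eq^2-ZD_r(q,q)\big]^+\le E.$$

*(b) $K_r>0$ if and only if $Z<\beta_rE$, where $\beta_r:=\sup_{0<q<1}q^2/D_r(q,q)$. Moreover,*
$$\liminf_{r\to\infty}\frac{\log\beta_r}{r}\ge\frac12.$$

Against persistent junk, AI multiplies human attention by a factor that grows at least exponentially in its precision. Against opportunistic junk, a score of fixed precision has no first-order value: if $Z=0$, then $K_r=K=E$. Most junk can be dismissed on a bounded amount of evidence. A credible endorsement requires evidence of order $\log M$, which a fixed score cannot supply.

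## 6 Implications for review design

**Measure the junk that insists on review.** In this model, only persistent junk determines whether certification is possible. Submission counts do not distinguish it from opportunistic junk. Offering a waiver with a small reward would.

**Give opportunists a reason to step aside.** The lottery needs only to beat the chance of passing review by luck. Its winners form a vanishing share of endorsements in our construction, yet it removes all opportunists from review.

**Read asymmetrically.** The policies attaining Theorem 2 spend bounded expected time on each persistent submission and time of order $\log M$ on each genuine one. When $Z>0$, some false rejections are part of every asymptotically optimal policy.

**Extensions.** Appendix B shows that conditioning on presentation does not improve the logarithmic law when junk can copy presentation freely. Three problems remain open: equilibrium selection, optimal design with fees, and the analogue of Theorem 2(c) for heterogeneous authors.

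## Appendix A. Proofs

**Proof of Lemma 1.** Since $\tau$ is finite under both drifts, Girsanov's theorem makes the laws of the stopped observations equivalent. The log-likelihood ratio of $z$ against $x$ is
$$(z-x)(S_\tau-z\tau)+\tfrac12(z-x)^2\tau.$$
If $T_z<\infty$, the first term has mean zero under $z$ by Wald's identity. Passing from observations to labels preserves equivalence and cannot increase relative entropy. If $T_z=\infty$, (4) is trivial. ∎

**Proof of Lemma 2.** Let $P$ be the law of the label of a randomly drawn paper. A positive mass of papers is reviewed, so Lemma 1 gives $P_x\ll P$ for every $x$.

(a) Apply Jensen's inequality first conditional on the label and then conditional on the author's choice. With (2), this gives
$$\int(x-1)^+d\nu\ \ge\ N\!\int(w-1)^+dP\ \ge\ \int(R(x)-1)^+d\nu\ \ge\ \int(x^2-1)^+d\nu.$$
The left side is finite, so $\nu((1,\infty))=0$. As a conditional mean of substance, $w$ is at most $\bar x$ almost surely under $P$, and hence under each $P_x$.

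(b) Let $f_x=dP_x/dP$, chosen jointly measurable. Bayes' rule gives $Nw=\int xf_x\,d\nu$ almost surely. Hence
$$NR(0)=\int x\,\mathbb E_{P_0}[f_x]\,d\nu.$$
If $T_0<\infty$, Jensen's inequality and Lemma 1 give
$$\log\mathbb E_{P_0}[f_x]\ge\mathbb E_{P_0}[\log f_x]=\mathrm{KL}(P_0\|P)-\mathrm{KL}(P_0\|P_x)\ge-T_0x^2/2.$$
This proves the first claim, which is trivial if $T_0=\infty$.

Almost every paper has expected valuation at least $R(0)$. By (2), reviewed authors receive at least $x^2$ more. Valuations sum to $X$, so $X\ge NR(0)+\int x^2d\nu$. Substituting the first claim yields (5).

(c) Take choices $x_j\to\bar x$ that satisfy (2). Part (a), the triangle inequality for total variation, Pinsker's inequality and (4) give
$$x_j^2\le R(x_j)-R(0)\le\bar x\big[\mathrm{TV}(P_{x_j},P_z)+\mathrm{TV}(P_z,P_0)\big]\le\frac{\bar x\sqrt{T_z}}2\big(|x_j-z|+z\big).$$
In the limit, $\bar x^2\le\bar x^2\sqrt{T_z}/2$. ∎

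**Proof of Lemma 3.** Set
$$b=\ell+2\sqrt\ell,\qquad\varepsilon=e^{-\ell-\sqrt\ell},\qquad s=\sqrt\ell,\qquad\eta=\ell^{-1/8}.$$
All statements below are for large $\ell$.

*Step 1: qualification probabilities.* Let $h(x)$ be the probability of reaching confirmation and $\pi(x)$ the probability of qualifying. Both are continuous in $x$.

Put $k=2x/a-1$. Under substance $x$, the process $Y$ has drift $a^2k/2$ and variance rate $a^2$, so $e^{-kY_t}$ is a martingale. Optional stopping gives
$$h(x)=\frac{1-e^{-kd}}{1-e^{-k(b+d)}}\quad(k>0),\qquad h(x)\le e^{kb}\quad(k<0).\tag{10}$$
The confirmation average exceeds its mean by $\eta$ with probability at most $e^{-\eta^2s/2}=\exp(-\ell^{1/4}/2)$. The same bound holds for the lower tail. Therefore:

- (i) for $x\le1/\ell$, we have $\pi(x)\le e^{-b+2b/(a\ell)}<\varepsilon$;
- (ii) for $1/\ell\le x\le a-2\eta$, we have $\pi(x)\le\exp(-\ell^{1/4}/2)<x^2$;
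- (iii) uniformly for $x\ge a$, we have $\pi(x)=1-e^{-kd}+o(1)$. In particular, $\pi(a)\to p$.

*Step 2: choices.* Suppose qualifying raises expected valuation by $\Delta>0$. Up to a common constant, review pays $\Delta\pi(x)-x^2/\theta$ and waiving pays $\Delta\varepsilon$. By (i), opportunists strictly prefer to waive. Define
$$\Delta_1:=\min\Big\{\frac{x^2}{\pi(x)-\varepsilon}:\ \pi(x)>\varepsilon\Big\}.$$
The minimum is positive and attained: by (i) the set is bounded away from zero, and the ratio diverges at its boundary and at infinity. Review is optimal for an author when $\theta\Delta\ge\Delta_1$, and waiving is optimal when $\theta\Delta\le\Delta_1$.

Let $\theta_n:=\max\{t:n_vG([t,1])\ge n\}\ge\theta_0$ and choose $\Delta:=\Delta_1/\theta_n$. Splitting any atom at $\theta_n$, we can let exactly a mass $n$ request review. Each chooses her smallest optimal $x$, which is monotone and hence measurable in $\theta$. Evaluating the ratio at $x=a$ gives
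$$\Delta\le\frac{a^2}{\theta_0p}+o(1),\qquad\text{where }\frac{a^2}{\theta_0p}<a.\tag{11}$$

By (i), (ii) and $\Delta<1$, review with $x\le a-2\eta$ is strictly worse than waiving. For the opposite bound, note that $1-e^{-kd}$ is concave in $x$, with slope $2(1-p)d/a$ at $a$. An optimal $x>a$ is at least as good as $a$, so
$$2a(x-a)\le\frac{x^2-a^2}\theta\le\Delta\big(\pi(x)-\pi(a)\big)\le2(1-p)d\,(x-a)+o(1).$$
Since $(1-p)d<a$, all reviewed authors choose $x=a+o(1)$, uniformly.

*Step 3: valuations.* Hold these choices fixed. A reviewed author covers her cost, so $\pi(x)\ge x^2\ge a^2/2$. Qualifying authors with positive substance thus have mass at least $na^2/2$. Qualifying empty papers have mass at most $\varepsilon N=ne^{-\sqrt\ell}$. The Bayesian value of endorsement is therefore $w_1=a+o(1)$, independently of $\lambda\in(0,1]$.

Unendorsed papers have mass at least $N-n-\varepsilon N$ and total substance at most $n$. Their value $w_0(\lambda)$ is continuous in $\lambda$ and uniformly $o(1)$.

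The gain from qualifying is $\lambda(w_1-w_0(\lambda))$. It tends to zero as $\lambda\downarrow0$, and by (11) it exceeds $\Delta$ at $\lambda=1$. Choose $\lambda$ so that it equals $\Delta$. The choices of Step 2 then form an exact equilibrium.

*Step 4: reading time.* At the end of sequential reading, $-d\le\mathbb E_x[Y]\le b\,h(x)$. Wald's identity gives
$$T_0\le\frac{2d}{a^2}+se^{-b},\qquad T_x\le\frac{b\,h(x)}{ax-a^2/2}+s\quad(x>a/2).$$
For $x=a+o(1)$, (10) gives $h(x)=p+o(1)$. This proves (6). ∎

**Proof of Theorem 1.** In a productive equilibrium, (5) implies that some $x\in(0,1]$ satisfies $x\le1-e^{-T_0x^2/2}$. Hence
$$T_0\ge\frac2{x^2}\log\frac1{1-x}\ge\frac2\beta.$$
Lemma 2(a) and (c) give $\int T_x\,d\nu\ge4X$. Feasibility therefore requires
$$2Z/\beta+4X\le2E.$$
This proves (b) and necessity in (a).

For sufficiency, let $Z<\beta E$ and $p=q_c$, so that $Zd/p^2<E$. Choose $a<p$ close enough to $p$ that $Zd/a^2<E$ and $a>(1-p)d$. Choose $\theta_0\in(a/p,1)$. Then $G([\theta_0,1])>0$, because $1$ lies in the support. Apply Lemma 3 with $n\downarrow0$. We have $\ell\to\infty$ and $n\ell\to0$, so (6) is below $2E$ for small $n>0$. ∎

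**Proof of Theorem 2.** Write $L=\log M$ and $\delta=L^{-2}$. We first derive an inequality for all feasible productive equilibria when $M$ is large.

*Time spent on persistent junk.* Opportunists receive at least $R(0)$ each, so $MR(0)\le X\le n_v\bar x$. Thus $\alpha:=R(0)/\bar x\le n_v/M$.

Given the label, toss a coin with success probability $w/\bar x$. It succeeds with probability $\alpha$ under $P_0$. Under a choice $x$ satisfying (2), it succeeds with probability at least $\alpha+x^2/\bar x$. Lemma 1 and data processing give $x^2T_0/2\ge\mathrm{kl}(\alpha,\alpha+x^2/\bar x)$. Let $x\to\bar x$. Lower semicontinuity of $\mathrm{kl}$ yields
$$\bar x^2T_0/2\ge\mathrm{kl}(\alpha,\alpha+\bar x).\tag{12}$$

*Time spent on genuine papers.* Take a choice $x\ge\delta$ satisfying (2), and let $p(x):=P_x(w>\delta^3)$. Then
$$x^2\le x^2/\theta\le R(x)\le\bar x\,p(x)+\delta^3,\qquad\text{so}\qquad\bar x\,p(x)\ge(1-\delta)x^2.\tag{13}$$
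In particular, $p(x)\ge(1-\delta)\delta^2$. Markov's inequality gives $P_0(w>\delta^3)\le n_v/(M\delta^3)$. Since $\mathrm{kl}(u,v)\ge u(\log(u/v)-1)$, Lemma 1 yields
$$x^2T_x/2\ge L'p(x),\qquad L':=\log\frac{(1-\delta)\delta^5M}{n_v}-1=L-O(\log L).$$

Multiply (3) by $\bar x^2/2$ and insert this bound. By (13), $\bar x^2p(x)/x^2\ge(1-\delta)x$. Hence
$$(1-\delta)L'(X-n_v\delta)\ \le\ L'\!\int_{x\ge\delta}\frac{\bar x^2p(x)}{x^2}\,d\nu\ \le\ E\bar x^2-Z\,\frac{\bar x^2T_0}2.\tag{14}$$

(a) Along any subsequence on which $\bar x\to q$, we have $\alpha\to0$. By (12) and lower semicontinuity, the right side of (14) has limit superior at most $Eq^2-Z\log\frac1{1-q}\le K$. Since $L'\delta\to0$, it follows that $\limsup X^*L\le K$.

For the lower bound we may assume $K>0$. Take any $p\in(0,1)$ with $Ep^2>Zd$, where $d=\log\frac1{1-p}$. Take $a$ slightly below $p$, $\theta_0\in(a/p,1)$ and $0<c<(Ea^2-Zd)/p$. Apply Lemma 3 with $n=c/L$. Then $\ell/L\to1$, the bound (6) tends to $2(Zd+cp)/a^2<2E$, and $XL\to ca$. Let $c$ approach its upper bound, let $a\uparrow p$, and take the supremum over $p$.

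(b) If $Z=0$, the maximiser is $1$. If $0<Z<\bar Z$, the derivative of the objective in (7) has the sign of $2Eq(1-q)-Z$. Its only local maxima are therefore $0$ and $q^*$. The value at $0$ is $0<K$, so $q^*$ is the unique maximiser. At $Z=\bar Z$, the interior maximiser is $q_c$. Since (8) decreases in $Z$, we have $q^*>q_c$.

Now suppose $XL\to K$. The argument in (a) forces $\bar x\to q^*$. Let $\tilde\nu(dx)=x\,\nu(dx)/X$. Then $\tilde\nu(x<\delta)\le n_v\delta/X\to0$. Dividing (14) by $L'X$ gives
$$\limsup\int_{x\ge\delta}\frac{\bar x}x\cdot\frac{\bar x\,p(x)}{x^2}\,d\tilde\nu\le1.$$
The two factors are at least $1$ and $1-\delta$, so both converge to $1$ in probability. Thus $x\to q^*$ and $p(x)\to q^*$ in probability. By (13), also $\theta\to1$ and
$$0\le\mathbb E_{P_x}\big[(\bar x-w)\mathbf 1\{w>\delta^3\}\big]\le\bar x\,p(x)-R(x)+\delta^3\to0$$
in probability. This gives the limiting distribution of $w$.

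(c) Divide (14) by $L$, use (12) and $X\le n_v\bar x$, and pass to a subsequence on which $\bar x$ converges. This proves the upper bound.

For the lower bound, take $p\in(0,1)$ with $E_1p^2>Z_1d$; if none exists, the claimed limit is zero. Take $a$ slightly below $p$ and $\theta_0=1$. Fix $0<n\le n_v$ with $n<(E_1a^2-Z_1d)/p$. Since $\ell/L\to1$, Lemma 3 gives feasible equilibria with $X\to na$. Take the supremum over $n$, let $a\uparrow p$, and take the supremum over $p$. ∎

**Proof of Proposition 1.** By (2), $R$ is not constant. By Lemma 1, $w$ is then not $P_0$-almost surely constant. Together with $w\ge R_\varnothing$, this gives $R(0)>R_\varnothing$, so all opportunists request review. Hence (3) holds with $Z+M$ in place of $Z$. The first part of the proof of Theorem 1 gives $2(Z+M)/\beta+4X\le2E$. ∎

**Proof of Theorem 3.** We may take $\tau\ge r$, since free observations can be ignored. In this proof $T_x:=\mathbb E_x[\tau-r]$. Then (3) is unchanged, and (4) holds with $T_z+r$ in place of $T_z$.

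*(a) Upper bound.* Lemma 2(a), the bound $R(0)/\bar x\le n_v/M$ and (13) do not involve reading time. Since $p(x)/x^2\ge1/2$ for large $M$,
$$T_x/2\ge L'p(x)/x^2-r/2\ge(L'-r)\,p(x)/x^2.$$
So (14) holds with $L'-r$ in place of $L'$. Pass to a subsequence on which $\bar x\to q$. If $q=0$ or $Z=0$, the upper bound follows at once. Otherwise it suffices to prove
$$\liminf\ \bar x^2T_0/2\ge D_r(q,p)\qquad\text{for every }p\in(0,q).\tag{15}$$
Indeed, as $p\uparrow q$, the right side tends to $D_r(q,q)$ if $q<1$. If $q=1$ it tends to infinity, contradicting feasibility.

In each equilibrium pick a choice $x$ satisfying (2), with $x\to q$. Use the coin from the proof of Theorem 2. Let $u$ and $v$ be its success probabilities under substance $0$ and $x$, conditional on the signal up to time $r$. Then $\mathbb E_0u\to0$, and eventually $\mathbb E_xv\ge x^2/\bar x\ge p$. Applying Lemma 1 to the reading after time $r$ gives
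$$x^2T_0/2\ge\mathbb E_0\,\mathrm{kl}(u,v).$$

Let $Y=xS_r-x^2r/2$, $d=d_r(x,p)$ and $g=(Y+d)^+$, and fix $A>0$. Apply the inequality $y\log(y/z)\ge yf+y-ze^f$ to the two terms of $\mathrm{kl}(u,v)$, with $f=-A$ and $f=g$ respectively. This gives
$$\mathrm{kl}(u,v)\ge g-u(g+A)-e^{-A}+\big[1-(1-v)e^g\big].$$
The bracket is at least $\min\{1,e^{Y+d}\}-(1-v)e^{Y+d}$, as one checks for each sign of $Y+d$. By (9) and a change of measure, this lower bound has $\mathbb E_0$-mean $e^d(\mathbb E_xv-p)\ge0$.

The variables $g$ are bounded in $L^2$, so the Cauchy–Schwarz inequality gives $\mathbb E_0[u(g+A)]\to0$. Finally, $\mathbb E_0g\to D_r(q,p)$. Letting $A\to\infty$ proves (15).

*(a) Lower bound.* Fix $0<a<\theta_0p$ with $p,\theta_0<1$, and make three changes to the policy of Lemma 3.

- Use $d=d_r(a,p)$.
- End sequential reading at the first $t\ge r$ with $Y_t\notin(-d,b)$, and proceed to confirmation if $Y_t\ge b$.
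- Require the confirmation average to lie within $\eta$ of $a$.

Property (i) still holds, because $e^{-kY_t}$ is a non-negative martingale. Property (ii) now also holds for $x\ge a+2\eta$. Thus the condition $(1-p)d<a$ is not needed to confine choices to $a+o(1)$.

Condition on $Y_r$ and apply the hitting formula (10) from that starting point. Uniformly for $|x-a|\le2\eta$,
$$h(x)\to\mathbb E_a\big(1-e^{-(Y_r+d)}\big)^+=\mathbb E_0\big(e^{Y_r}-e^{-d}\big)^+=p.$$
In particular $\pi(a)\to p$, so Steps 2 and 3 again yield an equilibrium.

Between time $r$ and the end of sequential reading, $Y$ falls by at most $(Y_r+d)^+$. It has a net rise only if the paper reaches confirmation, and then of at most $b+d$. Wald's identity therefore gives (6) with $D_r(a,p)$ in place of $d$. The lower-bound argument for Theorem 2(a), with continuity of $D_r$, completes the proof.

(b) The equivalence follows from the definitions. Fix $q\in(0,1)$ and $c<q^2/2$, and let $d=d_r(q,q)$. By (9) and a change of measure,
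$$1-q=\mathbb E\min\{1,e^{-d-Y'}\},\qquad Y'\sim\mathcal N(rq^2/2,\,rq^2).$$
If $-d\le cr$ along a sequence $r\to\infty$, the right side tends to zero, a contradiction. So eventually $d<-cr$, and
$$D_r(q,q)\le\mathbb E\,e^{Y+d}=e^d<e^{-cr}.$$
Hence $\liminf r^{-1}\log\beta_r\ge c$. Let $c\uparrow q^2/2$ and then $q\uparrow1$. ∎

## Appendix B. Extension: presentation and menus

Return to the model without an AI score. Let every submitter also choose $y$ from a standard Borel space. This may represent presentation, a claim about the paper or a review track. The policy may depend on $y$ or on a noisy signal of it. Readers still value only substance.

Junk can choose any $y$ at no cost. Authors have normalised costs satisfying
$$C_\theta(x,y)\ge C_\theta(0,y)+x^2/\theta,\qquad C_\theta(0,y)\ge0,$$
and $C_\theta(x,y_0)=x^2/\theta$ for some fixed $y_0$. The substance–presentation cost of Bichler and Gopal (2026) has these properties.

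We assume that the journal cannot steer persistent junk. Its budget must hold whichever $y$ that junk sends, so $T_0$ in (3) becomes $\sup_yT_{0,y}$.

**Proposition 2 (Presentation and menus).** *In this extension, Theorem 2(a) and (c) hold unchanged, and policies that ignore $y$ attain the limits. A feasible productive equilibrium exists under some policy if $Z<\beta E$, and under none if $Z>\beta^{(M)}E$. Here $\beta\le\beta^{(M)}\le1/2$, and $\beta^{(M)}\to\beta$ as $M\to\infty$ with $n_v$ fixed.*

*Proof.* If the policy ignores $y$, choosing $y_0$ is optimal. All constructions therefore carry over.

Conversely, an author can set $x=0$ while keeping $y$, so $R(x,y)\ge R(0,y)+x^2/\theta$. Opportunists can copy any $y$, so $MR(0,y)\le X$. The proof of Lemma 2(a) gives $\bar x\le1$. For almost every reviewed author, $w\le\bar x$ holds almost surely under $P_{x,y}$, and by equivalence under $P_{0,y}$.

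Repeat the derivation of (12)–(14), comparing each choice $(x,y)$ with $(0,y)$. For (12), take choices $(x_j,y_j)$ with $x_j\to\bar x$ along which $R(0,y_j)/\bar x$ converges to some $\alpha\le n_v/M$. All three inequalities are unchanged, which proves the upper bounds.

By (3) and (12), feasibility requires $Z\le\beta^{(M)}E$, where
$$\beta^{(M)}:=\sup\Big\{\frac{q^2}{\mathrm{kl}(\alpha,\alpha+q)}:\ 0\le\alpha\le n_v/M,\ 0<q\le1-\alpha\Big\}$$
and $n_v/0=\infty$. Taking $\alpha=0$ gives $\beta^{(M)}\ge\beta$, and Pinsker's inequality gives $\beta^{(M)}\le1/2$.

Finally, let $\alpha\to0$ and $q\to q_0$. If $q_0>0$, lower semicontinuity bounds the limit superior of the ratio by $\beta$. If $q_0=0$, the ratio tends to zero, because
$$\mathrm{kl}(\alpha,\alpha+q)=\int_\alpha^{\alpha+q}\frac{t-\alpha}{t(1-t)}\,dt\ge\frac{q^2}{2(\alpha+q)}.$$
Hence $\beta^{(M)}\to\beta$. ∎
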